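\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xo}{\mathcal{X}^{\circ}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Tan}{T}

\begin{document}

\title[Permanence and Hessian game dynamics]
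{How Permanence Depends on the Metric in Hessian Game Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mertikopoulos and Sandholm showed that a classical sufficient condition for
permanence of the replicator dynamics in matrix games is valid for all
continuous Hessian game dynamics. We show that permanence itself does not carry
over between these dynamics. Suppose that there are $n\geq11$ strategies, and
that the metrics of two such dynamics are not constant multiples of each other
on the faces spanned by at most $n-8$ strategies. Then there is an open set of
games, each with a unique Nash equilibrium, in which the first dynamics are
permanent, while all but a prescribed small fraction of the orbits of the
second approach the boundary. Time averages converge to equilibrium in the
first case and stay away from it in the second. In the other direction, metrics
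that agree on all proper faces have the same robustly permanent games. For
$n\geq11$, it follows that separable continuous Hessian dynamics are determined
up to speed by their permanent games. Finally, given two disjoint compact
subsets of $[1,2)$, we construct a game in which the $p$-replicator dynamics
are permanent for every $p$ in the first set and for no $p$ in the second.
\end{abstract}

\maketitle

%======================================================================
\section{Introduction}
\label{sec:intro}
%======================================================================

Evolutionary dynamics are called \emph{permanent} if, once all strategies are
present, their shares eventually stay above a common positive threshold.
Permanence is the standard formalization of long-run coexistence. In matrix
games it also supports equilibrium predictions: the orbits of permanent
replicator dynamics may oscillate forever, but their time averages converge to
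Nash equilibrium.

\citet{MS18} placed the replicator dynamics in a large family, the
\emph{continuous Hessian game dynamics}, whose members differ in the Riemannian
metric that converts payoffs into motion. They proved that the permanence
criterion of \citet{Jan87} holds for the whole family (their Proposition 7.7).
The criterion refers to the payoff matrix and not to the metric, so it is
natural to ask for more. Is permanence itself a property of the game, at least
for generic payoffs? If not, are some metrics more favorable to coexistence
than others?

There are reasons to expect the metric to be irrelevant. All these dynamics
have the same rest points. Orbits that keep away from the boundary have time
averages that approach the same equilibria. Moreover, in suitable dual
coordinates, a rare strategy gains or loses ground at a rate equal to its
payoff advantage, whatever the metric.

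We show that both questions have negative answers, and that the class of
permanent games retains a great deal of information about the metric. Our basic
result (Theorem \ref{thm:angle}) says that permanence can be made to depend on
a single \emph{angle}. Take a state at which exactly eight strategies are
unused, two vectors tangent to its face, and finitely many continuous Hessian
dynamics for which these vectors are not orthogonal. Then there is a matrix
game that is permanent when the angle between the vectors is obtuse, and in
which most orbits approach the boundary when the angle is acute. Both
conclusions survive all small perturbations of the payoffs.

From this we derive a rigidity theorem for $n\geq11$ strategies (Theorem
\ref{thm:rigid}). If every game that is robustly permanent under one metric is
permanent under another, then the two metrics agree, up to a constant factor,
on all faces spanned by at most $n-8$ strategies. A restriction to faces cannot
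be avoided, because metrics that agree on all proper faces have the same
robustly permanent games (Proposition \ref{prop:converse}). For separable
metrics the answer is exact: for $n\geq11$, either two dynamics differ only in
speed, or each is permanent on an open set of games on which the other is not.
Thus no extension of the criterion of \citet{MS18} that remains sufficient for
two different separable dynamics can be generically necessary for either.
Within the $p$-replicator family, and with enough strategies, permanence can be
switched on and off any finite number of times as $p$ runs through $[1,2)$.

The games are built around an amplifier. A group of rare strategies runs
through a cycle. Once per cycle it displaces the rest of the population along
the first of our two vectors, and this disturbs a second group in a direction
determined by the angle. The disturbance is bounded, but it arrives just as the
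second group becomes unstable, so its effect lasts for a fixed fraction of the
cycle. This effect is fed back to damp or excite the cycle. Section
\ref{sec:relay} describes the mechanism in a piecewise constant model, and
Section \ref{sec:games} realizes the model in a matrix game.

We do not claim that the numbers $8$ and $11$ are optimal, and for
nonseparable metrics we leave open whether permanence detects the metric on
faces of codimension less than eight. The games have payoffs of very different
magnitudes, and we do not estimate the size of the open sets that they form.

\subsubsection*{Related work}

The closest result is Proposition 7.7 of \citet{MS18}; for its antecedents, see
\citet[Chapters 12 and 13]{HS98}. Finer criteria for robust permanence, based
on Morse decompositions of the boundary flow, are due to \citet{Sch00} and
\citet{GH03}. \citet{HS22} show that, under nondegeneracy assumptions, the
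signs of the invasion rates settle the question when the invasion graph has no
cycles. We know of no earlier game whose robust permanence differs between two
continuous Hessian dynamics.

\citet{HSV09} proved that time averages of the replicator dynamics are
perturbed solutions of the best response dynamics, and \citet{MS16} extended
this link to general regularized learning. Our games show that convergence of
these averages can nevertheless depend on the regularizer. Sensitivity of
predictions to the choice of dynamics is also the theme of \citet{GP10}, who
compare basins of attraction under the replicator and best response dynamics in
games with several equilibria.

Several ideas in the construction come from elsewhere. \citet{AFP21} use matrix
games to make the replicator dynamics imitate other systems, and \citet{GK10}
use a cycling subsystem as a clock in a piecewise linear system. Our clock is a
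relay oscillator of the kind used in sliding mode control \citep{Lev93}, and
our amplifier imitates the clocked comparator of electronics. Finally, there is
an analogous phenomenon in queueing theory, where the stability of a network
can depend on details that its fluid limit does not record \citep{DHV04}.

%======================================================================
\section{Hessian dynamics and permanence}
\label{sec:prelims}
%======================================================================

\subsection*{Notation}

The set of strategies is $\cA$, with $n=|\cA|\geq2$, and
$(e_\alpha)_{\alpha\in\cA}$ is the standard basis of $\R^{\cA}$. We write $\X$
for the simplex of population states, $\Xo$ for its relative interior, $\one$
for the vector of ones, and $\R_0^{\cA}=\{z:\one\cdot z=0\}$. The tangent space
to the face whose relative interior contains $x$ is
\[
\Tan(x)=\{z\in\R_0^{\cA}: z_\alpha=0\text{ for all }\alpha\notin\supp(x)\}.
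\]
The derivative of $h$ along $z$ is $\pd_zh$, and $\pd_\alpha=\pd_{e_\alpha}$.
``Measure'' means Lebesgue measure on $\X$, normalized to have total mass one.

\subsection{Continuous Hessian dynamics}

In this paper, a \emph{potential} is a continuous function
$h\colon\R_+^{\cA}\to\R$ with the following properties:
\begin{enumerate}
\item[(H1)] $h$ is $C^3$ on the relative interior of each face of $\R_+^{\cA}$,
and the metric $g=\Hess h$ is positive definite on the open orthant.
\item[(H2)] $\|Dh(x)\|\to\infty$ as $x\in\Xo$ approaches $\bd(\X)$.
\item[(H3)] $g^{-1}$ has a continuous extension $g^\sharp$ from $\Xo$ to $\X$,
and the image of $g^\sharp(x)$ is the span of $\{e_\alpha:\alpha\in\supp(x)\}$.
\end{enumerate}
A \emph{payoff field} is a bounded, locally Lipschitz map
$v\colon\Xo\to\R^{\cA}$. The matrix game $A$ has payoff field $v(x)=Ax$. The
dynamics generated by $h$ are
\begin{equation}
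\label{eq:HD}
\tag{HD}
\dot x=M(x)v(x),
\qquad
M=g^\sharp-\frac{g^\sharp\one\one^{\top}g^\sharp}{\one^{\top}g^\sharp\one}.
\end{equation}
These are the continuous Hessian dynamics of \citet[Section 7]{MS18}.\footnote{%
They require $g^\sharp$ to be $C^1$. Continuity is enough here.}
We consider only orbits in $\Xo$. By (H3) and the Cauchy--Schwarz inequality,
$M$ is continuous and positive semidefinite on $\X$, and
\begin{equation}
\label{eq:kernel}
\pi\cdot M(x)\pi=0
\quad\text{if and only if}\quad
\pi\text{ is constant on }\supp(x).
\end{equation}

Since $g^\sharp$ is bounded, $h$ is strongly convex on $\X$. For every state
$q$, the Hessian at $q$ of the restriction of $h$ to the face of $q$ is
therefore a scalar product on $\Tan(q)$. We denote it by $\ip{\cdot}{\cdot}_q$
and call it the metric on that face.

A family of potentials $(h_\omega)_{\omega\in\Omega}$ is \emph{compact} if
$\Omega$ is a compact metric space, $h_\omega(x)$ and $g_\omega^\sharp(x)$ are
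continuous on $\Omega\times\X$, and the scalar products
$\ip{\cdot}{\cdot}_{q,\omega}$ are jointly continuous in $(\omega,q)$ as $q$
ranges over the relative interior of any face. Every finite family is compact.

\begin{example}[Separable dynamics]
\label{ex:separable}
A potential is \emph{separable} if $h(x)=\sum_\alpha\vartheta_\alpha(x_\alpha)$.
With weights $\phi_\alpha=1/\vartheta_\alpha''$, we have
$\ip{z}{z'}_q=\sum_{\alpha\in\supp(q)}z_\alpha z'_\alpha/\phi_\alpha(q_\alpha)$
and
\[
\dot x_\alpha=\phi_\alpha(x_\alpha)
\left[v_\alpha(x)-
\frac{\sum_\beta\phi_\beta(x_\beta)v_\beta(x)}{\sum_\beta\phi_\beta(x_\beta)}
\right].
\]
\end{example}

\begin{example}[The $p$-replicator dynamics]
\label{ex:p}
The weights $\phi_\alpha(y)=y^p$ give the $p$-replicator dynamics, and $p=1$
gives the replicator dynamics. For $p\in[1,2)$ they come from the potential
with $\vartheta_\alpha(y)=\int_y^1(u-y)u^{-p}\,du$. Letting $p$ range over a
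compact subset of $[1,2)$ yields a compact family.\footnote{%
For $p\geq2$ the function $h$ is infinite on the boundary, and our results do
not apply.}
\end{example}

\subsection{Scores}

We refer to the derivatives $\pd_\alpha h(x)$ as \emph{scores}. Since
$u^{\top}gM=u^{\top}$ for $u\in\R_0^{\cA}$, the dynamics \eqref{eq:HD} on $\Xo$
are equivalent to
\begin{equation}
\label{eq:score}
\frac{d}{dt}\pd_uh(x(t))=v(x(t))\cdot u
\qquad\text{for all }u\in\R_0^{\cA}.
\end{equation}
Hence, as in \citet[Lemma 7.2]{MS18}, the Bregman divergence
$D_h(y,x)=h(y)-h(x)-\pd_{y-x}h(x)\geq0$ satisfies
\begin{equation}
\label{eq:Bregman}
\frac{d}{dt}D_h(y,x(t))=v(x(t))\cdot(x(t)-y).
\end{equation}
We measure closeness to the boundary by the \emph{spread} of the scores,
\[
\spr(x)=\max_{\alpha,\beta}\,[\pd_\alpha h(x)-\pd_\beta h(x)].
\]

\begin{lemma}
\label{lem:scores}
Let $h$ be a potential.
\begin{enumerate}
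\item[\textup{(i)}] For $x\in\Xo$ and $\alpha,\beta\in\cA$,
\[
x_\beta\,[\pd_\alpha h(x)-\pd_\beta h(x)]
\leq h\bigl(x+x_\beta(e_\alpha-e_\beta)\bigr)-h(x).
\]
\item[\textup{(ii)}] A subset of $\Xo$ lies in a compact subset of $\Xo$ if and
only if $\spr$ is bounded on it.
\item[\textup{(iii)}] For a compact family and $z\in\Tan(q)$, the derivative
$\pd_zh_\omega(x)$ is continuous on
$\Omega\times\{x\in\X:\supp(x)\supseteq\supp(q)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the gradient inequality for the convex function $h$. The same
inequality places the average score $Dh(x)\cdot x$ between $h(x)-h(0)$ and
$h(2x)-h(x)$, so this average is bounded on $\Xo$. A bound on $\spr$ thus gives
a bound on $Dh$, and (ii) follows from (H2) and the continuity of $\spr$.

For (iii), the points $x\pm tz$ have the same support as $x$ when $t>0$ is
small, so $\pd_zh_\omega(x)$ exists. By convexity,
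\[
\frac{h_\omega(x)-h_\omega(x-tz)}{t}\leq\pd_zh_\omega(x)\leq
\frac{h_\omega(x+tz)-h_\omega(x)}{t}.
\]
Both bounds are continuous in $(\omega,x)$ and tend to $\pd_zh_\omega(x)$ as
$t\downarrow0$. The derivative is therefore both upper and lower
semicontinuous.
\end{proof}

By \eqref{eq:score} the spread grows at most linearly, so \eqref{eq:HD} defines
a continuous flow on $\Xo$ for all times.

\subsection{Permanence and escape}

The dynamics are \emph{permanent} if there is a positive number that bounds
$\liminf_{t\to\infty}x_\alpha(t)$ from below for all $\alpha$ and all interior
orbits. \citet{MS18} show that a matrix game is permanent under all their
continuous Hessian dynamics if some $y\in\Xo$ satisfies $(y-x)\cdot Ax>0$ at
every boundary rest point $x$.

An \emph{$\eps$-perturbation} of $A$ is a payoff field with
$\|v(x)-Ax\|_\infty\leq\eps$ on $\Xo$. We call $A$ \emph{robustly permanent}
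under $h$ if, for some $\eps>0$, all its $\eps$-perturbations are permanent. At
the other extreme, an orbit \emph{escapes} if
\[
\liminf_{t\to\infty}t^{-1}\spr(x(t))>0.
\]
In that case $\min_\alpha x_\alpha(t)\to0$; under the replicator dynamics, the
decay is exponential. The next two lemmas are standard in substance, and we
prove them in the appendix for completeness.

\begin{lemma}
\label{lem:hit}
The dynamics are permanent if and only if some compact subset of $\Xo$ meets
every interior forward orbit. In particular, permanence is unaffected by
changing the payoff field on a compact subset of $\Xo$.
\end{lemma}

\begin{lemma}
\label{lem:average}
The matrix games with no Nash equilibrium in $\bd(\X)$ form an open set, and
each has exactly one equilibrium $x^*$. In such a game, the time average
$\bar x(t)=t^{-1}\int_0^tx(t')\,dt'$ of an interior orbit converges to $x^*$ if
the dynamics are permanent, and satisfies
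$\liminf_{t\to\infty}\|\bar x(t)-x^*\|>0$ if the orbit escapes.
\end{lemma}

%======================================================================
\section{Permanence and the metric}
\label{sec:results}
%======================================================================

\subsection{Games that measure angles}

Our main construction produces a game whose permanence is decided by a weighted
vote among $L$ angles at a boundary state.

\begin{theorem}
\label{thm:angle}
Let $(h_\omega)_{\omega\in\Omega}$ be a compact family of potentials, let
$L\geq1$, and let $q$ be a state at which exactly $4L+4$ strategies are unused.
Let $z,z_1,\dots,z_L\in\Tan(q)$ and $\theta_0,\dots,\theta_L\in\R$. Suppose
that, for every $\omega$, the products $\ip{z}{z_j}_{q,\omega}$ and the number
\[
\Theta(\omega)=\theta_0+\sum_{j=1}^L\theta_j\sgn\ip{z}{z_j}_{q,\omega}
\]
are nonzero. Then, for every $\eps>0$, there are a matrix game $A$ with no
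boundary Nash equilibrium and a number $\eps_1>0$ such that the following hold
for every $\omega$ and every $\eps_1$-perturbation of $A$:
\begin{enumerate}
\item[\textup{(i)}] If $\Theta(\omega)<0$, the dynamics of $h_\omega$ are
permanent.
\item[\textup{(ii)}] If $\Theta(\omega)>0$, their orbits escape from a set of
initial states of measure at least $1-\eps$.
\end{enumerate}
\end{theorem}

The proof occupies Sections \ref{sec:relay} and \ref{sec:games}. We first draw
its consequences.

\subsection{Comparing two dynamics}

Let $h$ and $\tilde h$ be potentials with metrics $g$ and $\tilde g$. We say
that the metrics are \emph{proportional} on a collection of faces if there is a
single constant $\chi>0$ such that $\tilde g=\chi g$ on each of them.

\begin{theorem}
\label{thm:rigid}
Let $n\geq11$, and suppose that $g$ and $\tilde g$ are not proportional on the
faces spanned by at most $n-8$ strategies. Then, for every $\eps>0$, there is a
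nonempty open set of matrix games, each with a unique Nash equilibrium $x^*$,
in which:
\begin{enumerate}
\item[\textup{(i)}] Under $h$, the game is robustly permanent, and the time
average of every interior orbit converges to $x^*$.
\item[\textup{(ii)}] Under $\tilde h$, the orbits from a set of initial states
of measure at least $1-\eps$ escape, and their time averages are eventually
bounded away from $x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
We claim that there is a state $q$ with $|\supp(q)|=n-8$ at which the two
scalar products on $\Tan(q)$ are not multiples of each other. Suppose not, and
let $F$ be a face spanned by $n-8\geq3$ strategies. On the relative interior of
$F$ we then have $\tilde g=\chi g$ for a positive $C^1$ function $\chi$. In
affine coordinates on $F$, the symmetry of the third derivatives of $h$ and
$\tilde h$ gives
\[
g_{ij}\,\pd_k\chi=g_{ik}\,\pd_j\chi .
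\]
Multiplying by the entry $g^{ij}$ of the inverse matrix and summing over $i$
and $j$ yields $(\dim F-1)\,\pd_k\chi=0$. Thus $\chi$ is a constant $\chi_F$,
and $\tilde h-\chi_Fh$ is affine on the closed face $F$. Two such faces that
differ by the exchange of one strategy have an edge in common. As $h$ is
strictly convex on this edge, their constants coincide. All the $\chi_F$ are
therefore equal, so the metrics are proportional on these faces and their
subfaces, contrary to assumption.

At such a state $q$, the operator $g^{-1}\tilde g$ on $\Tan(q)$ is not scalar,
so some $z\neq0$ is not an eigenvector of it. The functionals $g(z,\cdot)$ and
$\tilde g(z,\cdot)$ are then linearly independent, and we can choose
$z_1\in\Tan(q)$ with $g(z,z_1)<0<\tilde g(z,z_1)$. Apply Theorem
\ref{thm:angle} to the family $\{h,\tilde h\}$ with $L=1$, $\theta_0=0$ and
$\theta_1=1$. By Lemma \ref{lem:average}, all matrices close enough to the
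resulting $A$ have the stated properties.
\end{proof}

The hypothesis is symmetric, so there is also an open set of games in which the
roles of $h$ and $\tilde h$ are reversed. The next result is a partial
converse. It shows that robust permanence sees only the boundary of the
simplex.

\begin{proposition}
\label{prop:converse}
If $g$ and $\tilde g$ are proportional on all proper faces of $\X$, then $h$
and $\tilde h$ have the same robustly permanent matrix games.
\end{proposition}

\begin{proof}
The function $\tilde h-\chi h$ is affine on each proper face, so on $\bd(\X)$
it equals the linear function that interpolates its values at the vertices.
Subtracting a linear function from $\tilde h$ and dividing by $\chi$ changes
only the speed of its dynamics. We may thus assume that $\tilde h=h$ on
$\bd(\X)$.

The map $x\mapsto Dh(x)|_{\R_0^{\cA}}$ is an injective local diffeomorphism,
and it is proper by Lemma \ref{lem:scores}(ii). It is therefore a
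diffeomorphism from $\Xo$ onto the dual of $\R_0^{\cA}$, and the same is true
for $\tilde h$. Let $\Psi$ be the diffeomorphism of $\Xo$ for which
$D\tilde h(\Psi(x))=Dh(x)$ on $\R_0^{\cA}$. Add the strong convexity inequality
for $h$ at $x$ to the gradient inequality for $\tilde h$ at $\Psi(x)$. For some
constant $C$, this gives
\[
\|\Psi(x)-x\|^2\leq C\,[(h-\tilde h)(\Psi(x))-(h-\tilde h)(x)].
\]
As $x$ approaches $\bd(\X)$ so does $\Psi(x)$, and hence $\|\Psi(x)-x\|\to0$.

Suppose that all $\eps$-perturbations of $A$ are permanent under $h$, and let
$v$ be an $\eps/2$-perturbation. By \eqref{eq:score}, $\Psi$ conjugates the
dynamics of $h$ with payoffs $v\circ\Psi$ to those of $\tilde h$ with payoffs
$v$. Outside a compact subset of $\Xo$, the field $v\circ\Psi$ is within $\eps$
of $Ax$. A cutoff function turns it into an $\eps$-perturbation of $A$ while
changing it only on a compact set. By Lemma \ref{lem:hit}, $v\circ\Psi$ is
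permanent under $h$, so $v$ is permanent under $\tilde h$. The reverse
implication follows by symmetry.
\end{proof}

\subsection{Separable dynamics}

A separable metric can be recovered from its triangular faces, so here Theorem
\ref{thm:rigid} gives a complete answer.

\begin{corollary}
\label{cor:separable}
Let $n\geq11$, and let $h$ and $\tilde h$ be separable potentials. The
following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] Every matrix game that is robustly permanent under $h$ is
permanent under $\tilde h$.
\item[\textup{(ii)}] The two dynamics have the same permanent matrix games.
\item[\textup{(iii)}] There is a $\chi>0$ with
$\phi_\alpha=\chi\tilde\phi_\alpha$ on $(0,1)$ for all $\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (iii) the dynamics differ by a constant change of speed, which gives
(ii), and (ii) implies (i). Under (i), Theorem \ref{thm:rigid} shows that the
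metrics are proportional on the faces spanned by three strategies. If
$\supp(q)=\{\alpha,\beta,\beta'\}$, then
$\ip{e_\alpha-e_\beta}{e_\alpha-e_{\beta'}}_q=1/\phi_\alpha(q_\alpha)$. Since
$q_\alpha\in(0,1)$ is arbitrary, (iii) follows.
\end{proof}

Raising $p$ in the $p$-replicator dynamics slows down rare strategies relative
to common ones, and one might expect this to affect permanence monotonically.
In fact, any pattern on two disjoint compact sets can occur.

\begin{corollary}
\label{cor:p}
Let $\Pi$ and $\Pi'$ be disjoint compact subsets of $[1,2)$. For some $n$,
there is a nonempty open set of $n\times n$ games in which the $p$-replicator
dynamics are permanent for every $p\in\Pi$ and for no $p\in\Pi'$.
\end{corollary}

\begin{proof}
The two sets are a positive distance apart. Hence there are points
$p_1<\dots<p_L$ outside $\Pi\cup\Pi'$ and coefficients $\theta_j$ such that
$\theta_0+\sum_j\theta_j\sgn(p-p_j)$ is $-1$ on $\Pi$ and $1$ on $\Pi'$. Take
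$n=4L+7$ and
\[
q=(\tfrac14,\tfrac12,\tfrac14,0,\dots,0),\qquad
z=e_1-e_2,\qquad
z_j=(e_1-e_3)+2^{p_j}(e_2-e_3).
\]
Then $\ip{z}{z_j}_{q,p}=2^p(2^p-2^{p_j})$ has the sign of $p-p_j$, and Theorem
\ref{thm:angle} applies with $\Omega=\Pi\cup\Pi'$.
\end{proof}

%======================================================================
\section{A relay system}
\label{sec:relay}
%======================================================================

The games of Theorem \ref{thm:angle} imitate a system with $m=2L+2$ real
variables: a \emph{clock} $(a,b)$ and $L$ \emph{amplifiers} $(\xi_j,\eta_j)$.
These are driven by \emph{signals} $c\in[0,1]$ and
$s,\gamma_j,\lambda_j\in[-1,1]$. Set $d=1/100$. Given $\delta>0$ and weights
$w_0,\dots,w_L$ with $\sum_{j=0}^L|w_j|\leq1$, the equations are
\begin{equation}
\label{eq:R}
\tag{R}
\begin{aligned}
\dot a&=-s+\delta f,
&\qquad
\dot\xi_j&=\lambda_j-2\gamma_j+4c,\\
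\dot b&=c-d,
&
\dot\eta_j&=\lambda_j-4\gamma_j+4c,
\end{aligned}
\end{equation}
where $f=w_0c+\sum_{j=1}^Lw_j\lambda_j\in[-1,1]$. Given \emph{offsets}
$\kappa_1,\dots,\kappa_L$, the signals obey the switching rules
\begin{equation}
\label{eq:S}
\tag{S}
\begin{aligned}
&c=1\ \text{ if }a\geq1,\qquad c=0\ \text{ if }a\leq-1,\\
&s=\sgn b\ \text{ if }|b|\geq1,\qquad
\gamma_j=\sgn\xi_j\ \text{ if }|\xi_j|\geq1,\\
&\lambda_j=\sgn(\eta_j+\kappa_jc)\ \text{ if }|\eta_j+\kappa_jc|\geq1,
\end{aligned}
\end{equation}
and are otherwise unrestricted. A \emph{$\nu$-run} is a Lipschitz path
$(a,b,\xi,\eta)$ on $[0,\infty)$, together with measurable signals, such that
\eqref{eq:S} holds at all times and each equation of \eqref{eq:R} holds almost
everywhere up to an error of at most $\nu$.

We measure the sizes of the clock and the amplifiers by
\[
\rho=|b|+\max\{(1-d)a,\,-da\},
\qquad
U=\max_j\max\{|\eta_j-2\xi_j|,\,3|\xi_j|\}.
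\]
Informally, the system works as follows. When $\rho$ is large, the clock
travels around a level set of $\rho$, and $c=0$ for most of each turn. While
$c=0$, the variable $\xi_j$ is held near zero, so $\gamma_j$ averages
$\lambda_j/2$. Then $\dot\eta_j$ averages $-\lambda_j$, which returns $\eta_j$
to the vicinity of zero. When $c$ switches to $1$, the signal $\gamma_j$
saturates and $\dot\eta_j=\lambda_j$. The amplifier is now unstable, and it
falls to the side indicated by $\kappa_j$. Through the term $\delta f$, this
makes $\rho$ drift at a rate proportional to
\begin{equation}
\label{eq:W}
W(\kappa)=(1-d)w_0+\sum_{j=1}^Lw_j(\sgn\kappa_j+4d).
\end{equation}
The following proposition, proved in the appendix, makes this precise.

\begin{proposition}
\label{prop:relay}
Fix the weights $w$ and numbers $\bar\kappa\geq1000$ and $N\geq1$. There are
$\delta\in(0,1/100)$, $\nu>0$ and $R\geq1$ such that, whenever
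$1000\leq|\kappa_j|\leq\bar\kappa$ for all $j$, every $\nu$-run has the
following properties:
\begin{enumerate}
\item[\textup{(i)}] If $W(\kappa)<0$, there is a time at which $\rho\leq R$ and
$U\leq25R$.
\item[\textup{(ii)}] If $W(\kappa)>0$, $\rho(0)\geq4R$ and $U(0)\leq N\rho(0)$,
then $\liminf_{t\to\infty}\rho(t)/t>0$.
\end{enumerate}
\end{proposition}

For later use, let $I=\{a,b,\xi_1,\dots,\xi_L,\eta_1,\dots,\eta_L\}$ be the set
of names of the variables. We encode the signals by a vector $r\in[0,1]^I$,
with
\begin{equation}
\label{eq:signals}
c=r_a,\qquad s=2r_b-1,\qquad
\gamma_j=2r_{\xi_j}-1,\qquad \lambda_j=2r_{\eta_j}-1.
\end{equation}
The right-hand side of \eqref{eq:R} is then $\Gamma(r)$ for an affine map
$\Gamma\colon\R^I\to\R^I$. The offsets do not appear in $\Gamma$. In the games
below, $\Gamma$ is supplied by the payoffs and the offsets by the metric.

%======================================================================
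\section{Construction of the games}
\label{sec:games}
%======================================================================

We now prove Theorem \ref{thm:angle}. The game has three main parameters,
$\tau$, $\mu$ and $K$, which are chosen in this order and independently of
$\omega$. We usually omit $\omega$ from the notation.

\subsection{Preliminary choices}

Multiplying $z$ and the $z_j$ by positive constants does not change $\Theta$.
By compactness, we may thus assume that, for some $\bar\kappa$ and all
$\omega$,
\[
\ip{z}{z}_q\leq\tfrac14,
\qquad
1000\leq|\kappa_j|\leq\bar\kappa,
\qquad\text{where }\kappa_j=\ip{z}{z_j}_q .
\]
Put $w_j=\theta_j$ for $j\geq1$ and
$w_0=(\theta_0-4d\sum_{j\geq1}\theta_j)/(1-d)$, and divide $w$ by a positive
constant so that $\sum_j|w_j|\leq1$. Then $W(\kappa)$ has the sign of $\Theta$.

The initial states in part (ii) of the theorem will be those in
\[
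G_\omega=\bigl\{x\in\X:\ \min\nolimits_\alpha x_\alpha\geq\eps_0,\ \
|\pd_zh(x)-\pd_zh(q)|\geq\eps_0\bigr\}.
\]
Since $g^\sharp$ is bounded on $\Omega\times\X$, the function $\pd_zh$
increases along every line in direction $z$ in $\Xo$ at a rate that is bounded
away from zero. By Fubini's theorem, the complement of $G_\omega$ has measure
$O(\eps_0)$, uniformly in $\omega$. Fix $\eps_0\in(0,1)$ so that this measure
is at most $\eps$. By Lemma \ref{lem:scores}(iii), there is a constant $C_1$
with $|\pd_{z_j}h(x)-\pd_{z_j}h(q)|\leq C_1$ on $G_\omega$ for all $j$ and
$\omega$. Let
\[
N=\frac{2(C_1+6)}{d\eps_0},
\]
and take $\delta$, $\nu$ and $R$ from Proposition \ref{prop:relay}.

\subsection{The payoffs}

Divide the $2m$ strategies that are unused at $q$ into pairs $\{i^+,i^-\}$,
$i\in I$. For a small $\tau\leq d\eps_0/(8R)$, define vectors $k_i\in\Tan(q)$
and scales $\ell_i>0$ by
\[
(k_a,\ell_a)=(\tau z,\tau^2),\qquad
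(k_{\eta_j},\ell_{\eta_j})=(-\tau^2z_j,\tau^3),\qquad
(k_i,\ell_i)=(0,1)\ \text{ otherwise}.
\]
For a small $\mu\leq1/100$, let
\[
u_i=\mu(e_{i^+}-e_{i^-})+k_i,
\qquad
P(r)=(1-m\mu)q+\mu\sum_{i\in I}e_{i^-}+\sum_{i\in I}r_iu_i .
\]
The map $P$ sends $[0,1]^I$ to a small parallelepiped in $\X$ near $q$. At
$P(r)$ each pair has mass $\mu$, of which the fraction $r_i$ is on $i^+$.
Define $r_i(x)=x_{i^+}/\mu$ and
\[
V(x)=\tfrac12\|x-P(r(x))\|_2^2 .
\]
This convex quadratic function vanishes on the parallelepiped. It is unchanged
by translations along each $u_i$, so $\nabla V\cdot u_i=0$. Our game is
\begin{equation}
\label{eq:game}
Ax=\frac1\mu\sum_{i\in I}\ell_i\,\Gamma_i(r(x))\,e_{i^+}-K\nabla V(x),
\qquad x\in\X.
\end{equation}
The right-hand side is affine in $x$, so on $\X$ it is indeed given by a
matrix. By construction,
\begin{equation}
\label{eq:Au}
Ax\cdot u_i=\ell_i\,\Gamma_i(r(x)).
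\end{equation}

The term $-K\nabla V$ will confine the state to a thin neighborhood of the
parallelepiped. Choose $V_0\in(0,\mu^4/2)$ different from the minimum of $V$
over each of the finitely many faces of $\X$, and let
$\cC=\{x\in\X:V(x)\leq V_0\}$. On $\cC$ we have $\|x-P(r(x))\|_2\leq\mu^2$.
Hence, for small $\tau$ and $\mu$, every $x\in\cC$ satisfies
\begin{equation}
\label{eq:tube}
|x_{i^+}+x_{i^-}-\mu|\leq\mu^2\quad(i\in I),
\qquad
x_\alpha\geq\mu\quad(\alpha\in\supp(q)).
\end{equation}

\subsection{Scores as relay variables}

For $x\in\Xo$, define $Y(x)=(a,b,\xi,\eta)$ by
\[
Y_i(x)=\frac{\pd_{u_i}h(x)-\pd_{k_i}h(q)}{\ell_i}=S_i(x)+E_i(x),
\]
where
\[
S_i(x)=\frac{\mu}{\ell_i}\,[\pd_{i^+}h(x)-\pd_{i^-}h(x)],
\qquad
E_i(x)=\frac{\pd_{k_i}h(x)-\pd_{k_i}h(q)}{\ell_i}.
\]
Choose $\eps_1\in(0,1)$ with $\eps_1\|u_i\|_1\leq\ell_i\nu/2$ for all $i$. By
\eqref{eq:score} and \eqref{eq:Au}, every interior orbit of every
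$\eps_1$-perturbation of $A$ satisfies
\begin{equation}
\label{eq:Ydot}
\|\dot Y-\Gamma(r(x))\|_\infty\leq\nu/2,
\end{equation}
whatever the value of $K$. The switching rules come from the next lemma. The
term $S_i$ determines which member of pair $i$ prevails, and the terms
$E_{\eta_j}$ bring in the angles.

\begin{lemma}
\label{lem:switch}
Let $\tau$ be small enough, and let $\mu$ be small enough given $\tau$. Then,
for every $\omega$, the functions $E_i$ are bounded on $\cC\cap\Xo$, and there
is a Borel map $\hat r\colon\cC\cap\Xo\to[0,1]^I$ such that:
\begin{enumerate}
\item[\textup{(i)}] $\|\Gamma(\hat r(x))-\Gamma(r(x))\|_\infty\leq\nu/2$.
\item[\textup{(ii)}] The variables $Y(x)$ and the signals $\hat r(x)$ obey
\eqref{eq:S}.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r\in[0,1]^I$, let $P_0(r)=q+\sum_ir_ik_i=q+\tau r_az+O(\tau^2)$. This
point has the same support as $q$. Note that
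\begin{equation}
\label{eq:E}
E_a(x)=\frac{\pd_zh(x)-\pd_zh(q)}{\tau},
\qquad
E_{\eta_j}(x)=-\frac{\pd_{z_j}h(x)-\pd_{z_j}h(q)}{\tau},
\end{equation}
and that the other $E_i$ vanish. By Taylor's theorem on the face of $q$, we can
fix $\tau$ so that, for all $r\in[0,1]^I$ and all $\omega$,
\begin{equation}
\label{eq:Taylor}
|E_a(P_0(r))-r_a\ip{z}{z}_q|\leq\tfrac18,
\qquad
|E_{\eta_j}(P_0(r))+r_a\kappa_j|\leq\tfrac18 .
\end{equation}

For $x\in\cC\cap\Xo$, put
\[
\hat r_i(x)=
\begin{cases}
1&\text{if }S_i(x)\geq1/2,\\
0&\text{if }S_i(x)\leq-1/2,\\
\min\{r_i(x),1\}&\text{otherwise}.
\end{cases}
\]
Let $\varpi(\mu)$ be the largest value of $|h_\omega(x)-h_\omega(x')|$ over all
$\omega$ and all $x,x'\in\X$ with $\|x-x'\|_\infty\leq2\mu$. By uniform
continuity, $\varpi(\mu)\to0$ as $\mu\to0$. Lemma \ref{lem:scores}(i) shows
that $x_{i^-}/\mu\leq2\varpi(\mu)/\ell_i$ if $S_i(x)\geq1/2$, and that
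$x_{i^+}/\mu\leq2\varpi(\mu)/\ell_i$ if $S_i(x)\leq-1/2$. Together with
\eqref{eq:tube}, this gives
\[
|\hat r_i(x)-r_i(x)|\leq\mu+2\varpi(\mu)/\ell_i
\]
in all cases. As $\tau$ is fixed, the bound tends to zero with $\mu$, which
proves (i).

It also follows that $\|x-P_0(\hat r(x))\|\to0$ as $\mu\to0$, uniformly in
$\omega$ and $x\in\cC\cap\Xo$. The functions $E_i$ do not depend on $\mu$. By
Lemma \ref{lem:scores}(iii), they are uniformly continuous in $(\omega,x)$ for
$x$ near $P_0([0,1]^I)$. For small $\mu$ we therefore have
$|E_i(x)-E_i(P_0(\hat r(x)))|\leq1/8$. With $c=\hat r_a(x)$, the estimates
\eqref{eq:Taylor} now give
\[
|E_a(x)|\leq\tfrac12,
\qquad
|E_{\eta_j}(x)+\kappa_jc|\leq\tfrac14 .
\]
Thus the $E_i$ are bounded, and each of $a$, $b$, $\xi_j$ and
$\eta_j+\kappa_jc$ lies within $1/2$ of the corresponding $S_i$. Part (ii)
follows from the definition of $\hat r$.
\end{proof}

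Fix $\tau$ and $\mu$ as in the lemma. By Lemma \ref{lem:scores}(i), the spread
is bounded on $G_\omega$ uniformly in $\omega$, so we may also take $\mu$ small
enough that
\begin{equation}
\label{eq:initial}
|S_i|\leq1\quad\text{on }G_\omega,\text{ for all }i\text{ and }\omega.
\end{equation}

\subsection{Confinement}

Let $x^\circ=P(\frac12,\dots,\frac12)\in\Xo$.

\begin{lemma}
\label{lem:confine}
If $K$ is large enough, every Nash equilibrium of $A$ lies in $\cC$. Moreover,
for every $\omega$ and every $\eps_1$-perturbation of $A$, each interior orbit
enters $\cC$ by time $2D_h(x^\circ,x(0))/(KV_0)$ and remains there.
\end{lemma}

\begin{proof}
Write the payoff field as $v=v^0-K\nabla V$, where $v^0$ is bounded
independently of $K$ and of the perturbation. Since $V$ is convex and
$V(x^\circ)=0$, there is a constant $C_2$, also independent of these, such that
\[
v(x)\cdot(x-x^\circ)\leq C_2-KV(x).
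\]
For $v(x)=Ax$, this holds on all of $\X$. If $KV_0\geq2C_2$, the right-hand
side is at most $-KV_0/2$ outside $\cC$. The left-hand side is nonnegative at a
Nash equilibrium, which proves the first claim. The bound on the entry time
follows from \eqref{eq:Bregman} and $D_h\geq0$.

Suppose that $\nabla V\cdot M\nabla V=0$ at some $x\in\X$. By
\eqref{eq:kernel}, $x$ is a critical point of $V$ on its own face, and so it
minimizes $V$ over that face. Our choice of $V_0$ excludes this when
$V(x)=V_0$. By compactness, $\nabla V\cdot M\nabla V$ has a positive lower
bound on $\Omega\times\{x\in\X:V(x)=V_0\}$. For large $K$ we thus have
\[
\dot V=\nabla V\cdot Mv^0-K\,\nabla V\cdot M\nabla V<0
\]
whenever $V=V_0$, and no orbit leaves $\cC$.
\end{proof}

The divergence $D_h(x^\circ,\cdot)$ is bounded on $G_\omega$ uniformly in
$\omega$, and \eqref{eq:Ydot} bounds $\dot Y$ independently of $K$. We fix $K$
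so large that Lemma \ref{lem:confine} applies and that, on orbits starting in
$G_\omega$, each $Y_i$ changes by at most $1$ before the orbit enters $\cC$.

\subsection{Proof of Theorem \ref{thm:angle}}

Fix $\omega$ and an $\eps_1$-perturbation of $A$. Every interior orbit
eventually stays in $\cC$. From its time of entry, the path $Y(x(t))$ with
signals $\hat r(x(t))$ is a $\nu$-run, by \eqref{eq:Ydot} and Lemma
\ref{lem:switch}.

\smallskip
\emph{Permanence.}
Let $\Theta(\omega)<0$. By Proposition \ref{prop:relay}(i), every interior
orbit meets the set
\[
Z=\{x\in\cC\cap\Xo:\rho\leq R,\ U\leq25R\}.
\]
The $Y_i$ and $E_i$ are bounded on $Z$, and hence so are the $S_i$. The two
scores in each pair are therefore a bounded distance apart. By Lemma
\ref{lem:scores}(i), a strategy with share at least $\mu/3$ has a score within
a bounded distance of the highest one. By \eqref{eq:tube}, this applies to all
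strategies in $\supp(q)$ and to at least one member of each pair. Thus $\spr$
is bounded on $Z$, and Lemmas \ref{lem:scores}(ii) and \ref{lem:hit} give
permanence.

\smallskip
\emph{Escape.}
Let $\Theta(\omega)>0$ and $x(0)\in G_\omega$. By \eqref{eq:E},
\eqref{eq:initial} and the choice of $K$, the orbit enters $\cC$ with
\[
|a|\geq\eps_0/\tau-2,\qquad|\xi_j|\leq2,\qquad|\eta_j|\leq C_1/\tau+2 .
\]
Since $\tau\leq d\eps_0/(8R)$, at that time
\[
\rho\geq d|a|\geq\frac{d\eps_0}{2\tau}\geq4R,
\qquad
U\leq\frac{C_1+6}{\tau}\leq N\rho .
\]
Proposition \ref{prop:relay}(ii) gives $\liminf_{t\to\infty}\rho(t)/t>0$. As
$\rho$ is at most a constant multiple of $1+\spr(x)$, the orbit escapes.

\smallskip
\emph{Equilibria.}
Let $x$ be a Nash equilibrium of $A$, and define signals from $r(x)$ by
\eqref{eq:signals}. Since $x\in\cC$, all strategies in $\supp(q)$ are used, as
is at least one member of each pair. In particular $Ax\cdot k_i=0$, so by
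\eqref{eq:Au} the payoff advantage of $i^+$ over $i^-$ has the sign of
$\Gamma_i=\Gamma_i(r(x))$. By \eqref{eq:tube}, $0\leq r_i\leq1+\mu$, and each
pair falls into one of three cases:
\begin{itemize}
\item both members are used and $\Gamma_i=0$;
\item only $i^+$ is used, $r_i\geq1-\mu$ and $\Gamma_i\geq0$;
\item only $i^-$ is used, $r_i=0$ and $\Gamma_i\leq0$.
\end{itemize}
If only $b^+$ is used, then $\Gamma_a<0$, so $c=0$ and $\Gamma_b<0$, a
contradiction. If only $b^-$ is used, then $\Gamma_a>0$, so $c\geq1-\mu$ and
$\Gamma_b>0$, again a contradiction. Both are therefore used and $c=d$, so both
$a^+$ and $a^-$ are used as well. Next,
$\Gamma_{\xi_j}=\lambda_j-2\gamma_j+4d$ has the wrong sign in the second and
third cases, so the pair $\xi_j$ is in the first. Finally,
$\Gamma_{\eta_j}=2\Gamma_{\xi_j}-\lambda_j-4c=-\lambda_j-4d$ also has the wrong
sign in the second and third cases. Hence $x\in\Xo$. \qed

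\appendix

%======================================================================
\section{Additional proofs}
\label{app:proofs}
%======================================================================

\subsection{The relay system}

\begin{proof}[Proof of Proposition \ref{prop:relay}]
Put $N'=4N+2500$ and $\delta=1/(8N')$. We will take $\nu\leq d/2$ small and
$R\geq3$ large in terms of $\delta$, $w$ and $\bar\kappa$. All constants
implicit in $O(\cdot)$ are absolute.

\smallskip
\emph{Step 1: The clock.}
Consider a time interval on which $\rho\geq R$. If $|a|\leq1$, then
$|b|\geq R-1>1$, so $a$ moves at speed at least $1/2$ in the direction of
$-\sgn b$. If $a\leq-1$, then $\dot b\in[-3d/2,-d/2]$, and if $a\geq1$, then
$\dot b\in[1/2,1]$. The interval therefore splits into alternating
\emph{rest phases} ($a\leq-1$) and \emph{active phases} ($a\geq1$), separated
by \emph{crossings} of length at most $4$. No phase lasts forever, since the
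drift of $b$ would eventually force $a$ out of it.

Call a phase \emph{complete} if it is preceded and followed by a crossing.
During a complete phase $b$ passes between values of opposite signs and modulus
at least $R-1$, so the phase lasts at least $R$. A complete rest phase that
begins at time $t$ starts with $b=\rho(t)-d$ and ends with $b<0$. Its length is
thus at least
\begin{equation}
\label{eq:restlength}
\frac{\rho(t)-d}{3d/2}\geq50\rho(t).
\end{equation}

In each phase, the time spent with $|b|\leq1$ is at most $4/d$. When $|a|>1$
and $|b|>1$, we have
\[
\dot\rho=s\dot b+(c-d)\dot a=\delta(c-d)f+O(\nu),
\]
and $\dot\rho=O(1)$ at all other times. Over an interval of length $T$ on which
$\rho\geq R$, the change in $\rho$ is therefore
\begin{equation}
\label{eq:drho}
\Delta\rho=\delta\int(c-d)f\,dt+O(1+\nu T+T/R).
\end{equation}
Let $\hat\rho=\max\{\rho,R\}$. For small $\nu$ and large $R$, there is an
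absolute constant $C_0$ such that
\begin{equation}
\label{eq:slow}
|\hat\rho(t)-\hat\rho(t')|\leq C_0+2\delta|t-t'|
\qquad\text{for all }t,t'\geq0.
\end{equation}
Indeed, if $\hat\rho(t)>\hat\rho(t')$, move from $t$ toward $t'$ until either
$t'$ is reached or $\rho=R$, and apply \eqref{eq:drho} to the interval
traversed.

\smallskip
\emph{Step 2: The amplifiers become comparable to the clock.}
Let $\zeta_j=\eta_j-2\xi_j$, so that
\begin{equation}
\label{eq:zeta}
|\dot\zeta_j+\lambda_j+4c|\leq3\nu .
\end{equation}
We claim that, almost everywhere,
\begin{equation}
\label{eq:U}
U\geq3(1+\bar\kappa c)
\quad\Longrightarrow\quad
\dot U\leq-1+12c+3\nu .
\end{equation}
At almost every time, $\dot U$ is the derivative of a term that attains the
maximum defining $U$. If this term is $3|\xi_j|$, then $\gamma_j=\sgn\xi_j$ and
$\dot U\leq3(-1+4c+\nu)$. If it is $|\zeta_j|$, then $2|\xi_j|\leq2U/3$, so
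\[
(\eta_j+\kappa_jc)\sgn\zeta_j\geq U/3-\bar\kappa c\geq1 .
\]
Hence $\lambda_j=\sgn\zeta_j$ and $\dot U\leq-1+4c+3\nu$. This proves
\eqref{eq:U}.

Let $B=3(1+\bar\kappa)$. Since $c\leq\dot b+d+\nu$, we obtain
$\dot U\leq-1/2+12\dot b$ whenever $U\geq B$. Given $t\geq4U(0)$, let $t'$ be
the last time in $[0,t]$ at which $U\leq B$, or let $t'=0$ if there is none.
Using $|b|\leq\hat\rho$, then \eqref{eq:slow} and $24\delta\leq1/4$, we get
\begin{align*}
U(t)&\leq U(t')-\tfrac12(t-t')+12\,[\hat\rho(t)+\hat\rho(t')]\\
&\leq U(t')-\tfrac14(t-t')+24\hat\rho(t)+12C_0\\
&\leq B+24\hat\rho(t)+12C_0 .
\end{align*}
For $R\geq B+12C_0$, it follows that
\begin{equation}
\label{eq:comparable}
U(t)\leq25\hat\rho(t)\qquad\text{for all }t\geq4U(0).
\end{equation}

\smallskip
\emph{Step 3: The amplifiers read the offsets.}
Call the end of a complete rest phase a \emph{reset time} if that phase began
no earlier than time $4U(0)$. During such a phase $c=0$, so \eqref{eq:U} gives
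$\dot U\leq-1/2$ whenever $U\geq3$. By \eqref{eq:restlength} and
\eqref{eq:comparable}, we have $U\leq3$ at every reset time. In particular,
$|\xi_j|\leq1$, $|\zeta_j|\leq3$ and $|\eta_j|\leq5$ at that time.

Consider the crossing and the active phase that follow. We always have
$|\dot\xi_j|\leq8$ and $|\dot\eta_j|\leq10$, so the active phase begins with
$\xi_j\geq-33$. During this phase $c=1$ and $\dot\xi_j\geq1/2$. After its first
$68$ units of time, we thus have $\xi_j\geq1$ and $\gamma_j=1$ until the phase
ends. At the end of these $68$ units, $|\eta_j|\leq5+10\cdot72=725$, and so
\[
(\eta_j+\kappa_j)\sgn\kappa_j\geq275 .
\]
From then on $|\dot\eta_j-\lambda_j|\leq\nu$, so the left-hand side increases
whenever it exceeds $1$. Hence $\lambda_j=\sgn\kappa_j$ throughout the active
phase, except during its first $68$ units of time.

\smallskip
\emph{Step 4: One turn of the clock.}
Consider an interval between consecutive reset times on which $\rho\geq R$. Let
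$T\geq R$ be its length, and let $Q=\int c\,dt$ over the interval. By Step 3,
\eqref{eq:zeta} and the bound on $\zeta_j$ at both ends,
\begin{gather*}
\int c^2\,dt=Q+O(1),
\qquad
\int c\lambda_j\,dt=Q\sgn\kappa_j+O(1),\\
\int\lambda_j\,dt=-4Q+O(1+\nu T).
\end{gather*}
By \eqref{eq:W}, these estimates give $\int(c-d)f\,dt=WQ+O(1+\nu T)$. At a
reset time $\rho=d-b$, so integrating the equation for $b$ yields
$Q=dT-\Delta\rho+O(\nu T)$. Substituting in \eqref{eq:drho}, we find
\[
(1+\delta W)\,\Delta\rho=\bigl[\delta dW+O(\nu+1/R)\bigr]\,T .
\]
Now $|W|\leq2$, and $W$ takes only finitely many values as $\kappa$ varies. For
small $\nu$ and large $R$, there is thus a constant $\sigma>0$ such that,
whenever $W\neq0$,
\begin{equation}
\label{eq:turn}
\Delta\rho\,\sgn W\geq\sigma T .
\end{equation}

\smallskip
\emph{Step 5: Conclusion.}
Let $W<0$. If $\rho(t)>R$ for all $t\geq4U(0)$, there are infinitely many reset
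times, and \eqref{eq:turn} makes $\rho$ negative, which is impossible. So
$\rho(t)\leq R$ for some $t\geq4U(0)$, and \eqref{eq:comparable} gives (i).

For (ii), suppose that $\rho(t)\geq2R$, and let $J_t=[t,\,t+N'\rho(t)]$. If
$R>2C_0$, then \eqref{eq:slow} shows that on $J_t$,
\begin{equation}
\label{eq:window}
R\leq\rho(t)/2<\rho<2\rho(t).
\end{equation}
Since $|b|\leq\rho$ and $b$ is monotone with speed at least $d/2$ in each
phase, no phase occupies more than $800\rho(t)$ units of time in $J_t$. Every
subinterval of $J_t$ of length $2500\rho(t)$ therefore contains a complete rest
phase.

Under the hypotheses of (ii), it follows that $J_0$ contains a reset time
$t_1$, and that $\rho(t_1)\geq2R$. If $t_k$ is a reset time with
$\rho(t_k)\geq2R$, the next reset time $t_{k+1}$ lies in $J_{t_k}$, and
\eqref{eq:turn} gives $\rho(t_{k+1})\geq\rho(t_k)+\sigma(t_{k+1}-t_k)$. By
induction this holds for all $k$, and $t_k\to\infty$. For $t\in[t_k,t_{k+1}]$,
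\eqref{eq:window} now yields
\[
\rho(t)\geq\tfrac14\rho(t_{k+1})\geq\tfrac14\sigma(t-t_1),
\]
which proves (ii).
\end{proof}

\subsection{Permanence and time averages}

\begin{proof}[Proof of Lemma \ref{lem:hit}]
Necessity is clear. Suppose that the compact set $Z\subset\Xo$ meets every
interior forward orbit, and let $\mathcal O\supset Z$ be open with compact
closure in $\Xo$. Write $\Phi_t$ for the flow. Applying the hypothesis to the
orbit of $\Phi_1(x)$, we see that each $x\in\overline{\mathcal O}$ has a
neighborhood that is mapped into $\mathcal O$ by some $\Phi_t$ with $t\geq1$.
By compactness, these times can be bounded by a single $T$. An orbit that meets
$\mathcal O$ then returns to it at intervals of length between $1$ and $T$, and
so it remains in the compact set
$\bigcup_{0\leq t\leq T}\Phi_t(\overline{\mathcal O})\subset\Xo$. This proves
permanence.

If the payoffs are changed on a compact set $Z'\subset\Xo$, then each new
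forward orbit either meets $Z'$ or is an old forward orbit. In both cases it
meets $Z\cup Z'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:average}]
Openness holds because the Nash correspondence has a closed graph and $\bd(\X)$
is compact. If no equilibrium lies on the boundary, the equilibria are exactly
the states at which all payoffs are equal. At least one exists, and the line
through two of them would lead to an equilibrium on the boundary. So there is
exactly one, $x^*$, and it is the only zero in $\X$ of the continuous function
$\psi(x)=\max_{\alpha,\beta}[(Ax)_\alpha-(Ax)_\beta]$. Integrating
\eqref{eq:score} gives
\[
|\spr(x(t))-t\,\psi(\bar x(t))|\leq\spr(x(0)).
\]
Under permanence the spread is bounded along the orbit, so
$\psi(\bar x(t))\to0$ and $\bar x(t)\to x^*$. Along an escaping orbit we have
$\liminf_{t\to\infty}\psi(\bar x(t))>0$, which gives the last claim.
\end{proof}

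\end{document}
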